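\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\KX}{K_{\mathbb X}}
\newcommand{\KY}{K_{\mathbb Y}}
\newcommand{\eX}{e_{\mathbb X}}
\newcommand{\eY}{e_{\mathbb Y}}
\newcommand{\bz}{\bar z}
\newcommand{\tz}{\tilde z}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp convergence rates for computing critical angles\\ between two convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small \textbf{Abstract}.
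De Oliveira, Sessa and Sossa proposed a partial linearization algorithm for the critical angles between two linear images of symmetric cones, and proved that its accumulation points are stationary. We show that, with positive prox-parameters, the whole sequence converges, and we determine its worst-case speed on the three families of cones that they introduce as examples. No nondegeneracy is assumed. For polyhedral cones, convergence is always linear. For ellipsoidal cones in $\R^n$, $n\geq3$, the iterates converge as $O(k^{-1/(2n-4)})$ and the angles as $O(k^{-(n-1)/(n-2)})$, and both exponents are exact in every dimension. For Loewnerian cones of matrices of order $n$, the worst-case rate of the iterates is $k^{-\gamma}$ with $\gamma=2^{-\Theta(n^2)}$. The slow rates occur at a maximal angle, from an open set of initial points, and for every choice of the parameters. If a prox-parameter is zero, the iterates may fail to converge.

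\bigskip
{\it Mathematics Subject Classification}: 52A40; 90C26; 90C32; 65K05; 14P10

\medskip
{\it Keywords}: Critical angle; Convex cone; Fractional programming; Rate of convergence; \L ojasiewicz exponent.}
\end{quote}

\section{Introduction}\label{sec:intro}

This paper studies how fast a critical angle between two closed convex cones $P$ and $Q$ is found by partial linearization. Critical angles are the angles formed by unit vectors $u\in P$ and $v\in Q$ that satisfy the first-order conditions for minimizing $\inner uv$. The largest of them is the maximal angle between the cones. Their theory is due to Seeger and Sossa \cite{SeSo1,SeSo2}.

De Oliveira, Sessa and Sossa \cite{OSS} considered linear images of symmetric cones, or LISC cones. They recast the problem as a fractional program over a compact convex set and solved it with a Sequential Regularized Partial Linearization algorithm. Their convergence theorem \cite[Theorem 4]{OSS} says that each accumulation point of the iterates is stationary. Barbarino, Gillis and Sossa \cite{BGS} then carried the method over to cone-constrained singular values, and proved that finding the maximal angle between polyhedral cones is NP-hard. We know of no earlier rate of convergence for this algorithm.

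The usual route to convergence of a whole sequence is the Kurdyka--\L ojasiewicz (KL) inequality, as in Attouch and Bolte \cite{AB}. Bonettini et al.\ \cite{BLPPR} follow it for a line-search method that is close to the present one but has an extra comparison step. This route gives an explicit rate only when the KL exponent is known. The exponent is $1/2$ for quadratic functions on polyhedra \cite{LP}, and $3/4$ in the worst case for quadratic functions on a sphere \cite{GLCY}. Recently, Chen, Pan and Qi \cite{CPQ} extended the value $3/4$ to piecewise linear-quadratic functions on a sphere, and obtained $1/2$ for quadratic forms on the intersection of a sphere with polyhedral cones. All these exponents are independent of the dimension, and none of these results applies to a pair of curved cones.

We prove that the algorithm of \cite{OSS}, with positive prox-parameters, converges from every initial point. For polyhedral cones it converges linearly. In general, after $k$ iterations the error is $O(k^{-\gamma})$ in the iterates and $O(k^{-1-2\gamma})$ in the cosine of the angle, with $\gamma$ as in the table below. There, $N$ is the number of variables of the fractional program.

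\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Cones & Valid $\gamma$ (Theorem \ref{th:main}) & No larger $\gamma$ is valid\\
\hline
Ellipsoidal in $\R^n$, $n\geq3$ & $1/(2n-4)$ & $1/(2n-4)$ (Theorem \ref{th:ell})\\
Loewnerian of order $n\geq16$ & $9^{-n(n+1)}$ & $2^{-\lfloor n/16\rfloor^2}$ (Theorem \ref{th:loew})\\
Arbitrary LISC & $9^{-N}$ & $2^{-\Omega(N)}$ (Theorem \ref{th:loew})\\
\hline
\end{tabular}
\end{center}

Convergence itself, the polyhedral rate and the exponent $9^{-N}$ follow from known tools once the problem is reduced to a quadratic form. The main contributions are the exact exponent for ellipsoidal cones and the Loewnerian instances. The latter should be compared with convex semidefinite feasibility, where Sturm's error bound \cite{Sturm} has an exponent no worse than $2^{-O(n)}$. To turn a flat minimizer into slow trajectories, we adapt ideas of Kurdyka, Mostowski and Parusi\'nski \cite{KMP} on gradient flows.

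Section~\ref{sec:def} fixes the notation and states the results that we quote. Section~\ref{sec:order} estimates the KL exponents. Section~\ref{sec:alg} recalls the algorithm and analyzes it. The instances that attain the rates are built in Section~\ref{sec:worst}, and Section~\ref{sec:conc} closes with open questions.

\section{Definitions and preliminary results}\label{sec:def}

Let $\mathbb V$ be a Euclidean space. Let $\mathbb X$ and $\mathbb Y$ be Euclidean Jordan algebras \cite{FK} with product $\circ$, unit elements $\eX,\eY$ and cones of squares $\KX,\KY$. Throughout, $P=G(\KX)$ and $Q=H(\KY)$ are LISC cones in the sense of \cite{OSS}: the maps $G:\mathbb X\to\mathbb V$ and $H:\mathbb Y\to\mathbb V$ are linear and vanish at no primitive idempotent, and $P,Q$ are closed and pointed. Then $G$ and $H$ vanish at no nonzero point of $\KX$ and $\KY$ \cite[Lemma 2]{OSS}.

\begin{example}[The three families of \cite{OSS}]\label{ex:fam}
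The following cones always come with the representations given here.
\begin{itemize}
\item[(a)] A \emph{polyhedral cone} is $G(\R^p_+)$.
\item[(b)] An \emph{ellipsoidal cone} in $\R^n$ is $\{(\xi,t)\in\R^{n-1}\times\R:\inner{\xi}{A\xi}^{1/2}\leq t\}$, with $A$ positive definite. It is the image of the Lorentz cone $\{(a,t):\|a\|\leq t\}$ under $G(a,t)=(A^{-1/2}a,t)$. The unit element is $(0,1)$.
\item[(c)] A \emph{Loewnerian cone} is $G(\mathcal P_n)$, where $\mathcal P_n$ is the positive semidefinite cone in the space $\mathcal S^n$ of symmetric matrices and $G:\mathcal S^n\to\mathcal S^n$ is invertible.
\end{itemize}
\end{example}

\begin{definition}
Unit vectors $u\in P$ and $v\in Q$ form a \emph{critical pair} if $v-\inner uvu$ and $u-\inner uvv$ lie in the dual cones $P^*$ and $Q^*$, respectively. In that case, $\arccos\inner uv$ is a \emph{critical angle}.
\end{definition}

Put $K=\KX\times\KY$ and $N=\dim\mathbb X+\dim\mathbb Y$. The fractional program of \cite{OSS} is
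\begin{equation}\label{fp}
\min_{z=(x,y)\in\Delta}\Phi(z):=\frac{\inner{Gx}{Hy}}{\|Gx\|\,\|Hy\|},\qquad
\Delta:=\{(x,y)\in K:\inner{\eX}{x}=\inner{\eY}{y}=1\}.
\end{equation}
Its optimal value is the cosine of the maximal angle. The set $\Delta$ is compact and convex, and $\Phi$ is smooth around it. With $u=Gx/\|Gx\|$ and $v=Hy/\|Hy\|$,
\begin{equation}\label{grad}
\nabla_x\Phi(z)=\frac{G^\top(v-\Phi(z)u)}{\|Gx\|},\qquad
\nabla_y\Phi(z)=\frac{H^\top(u-\Phi(z)v)}{\|Hy\|}.
\end{equation}
The affine constraints in \eqref{fp} meet the interior of $K$, so the normal cone to $\Delta$ is
\begin{equation}\label{normal}
\mathcal N_\Delta(z)=\{(\kappa_1\eX,\kappa_2\eY)-\zeta:\ \kappa_1,\kappa_2\in\R,\ \zeta\in K,\ \inner\zeta z=0\}.
\end{equation}
Let $\sigma(z):=\dist(-\nabla\Phi(z),\mathcal N_\Delta(z))$. A point $z\in\Delta$ is \emph{stationary} if $\sigma(z)=0$, and then $(u,v)$ is a critical pair \cite[Corollary 2]{OSS}.

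The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the cones, the parameters, and the initial or limit point, but never on the running variables.

\begin{definition}
Let $m\geq2$. A stationary point $\bz$ has \emph{order at most $m$} if
\begin{equation}\label{KL}
|\Phi(z)-\Phi(\bz)|^{1-1/m}\leq C\sigma(z)\quad\text{for all $z\in\Delta$ near $\bz$.}
\end{equation}
\end{definition}

This is a KL inequality with exponent $1-1/m$. We use three classical facts.
\begin{itemize}
\item[(F1)] (D'Acunto and Kurdyka \cite{DK}.) If a real polynomial $\psi$ of degree $d\geq2$ in $N$ variables vanishes at a point together with its gradient, then $|\psi|^{1-1/m}\leq C\|\nabla\psi\|$ near that point, with $m=d(3d-3)^{N-1}$.
\item[(F2)] (Rellich; see \cite[Chapter II, \S6]{Kato}.) A real symmetric matrix that depends analytically on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors.
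\item[(F3)] (See \cite{BCR,vdD}.) A semialgebraic surjection has a semialgebraic right inverse. Semialgebraic sets and maps admit $C^1$ cell decompositions. If $g$ is positive and semialgebraic on $(0,\tau_0)$, then $g(\tau)/\tau^m$ has a finite positive limit as $\tau\downarrow0$ for some rational $m$.
\end{itemize}
The set $\Delta$ and the functions $\Phi$ and $\sigma$ are semialgebraic, because $K$ is the image of a polynomial map.

\section{Orders of stationary points}\label{sec:order}

\subsection{General LISC cones and polyhedral cones}

We first remove the denominator of $\Phi$. For $\delta\in\R$ and $w=(x,y)$, let
\[
M_\delta w:=\big(G^\top(Hy-\delta Gx),\,H^\top(Gx-\delta Hy)\big).
\]
This operator is self-adjoint. Its quadratic form, and its residual at $w\in K$, are
\begin{align*}
q_\delta(w)&:=\inner{w}{M_\delta w}=2\inner{Gx}{Hy}-\delta\big(\|Gx\|^2+\|Hy\|^2\big),\\
R_\delta(w)&:=\min\{\|M_\delta w-\zeta\|:\ \zeta\in K,\ \inner\zeta w=0\}.
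\end{align*}
For $z=(x,y)\in\Delta$, put $w(z):=(x/\|Gx\|,y/\|Hy\|)$. Then
\begin{equation}\label{qPhi}
q_\delta(w(z))=2(\Phi(z)-\delta).
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\bz$ be stationary, $\delta=\Phi(\bz)$ and $\bar w=w(\bz)$. Then $q_\delta(\bar w)=R_\delta(\bar w)=0$. Moreover, $\bz$ has order at most $m$ provided that
\begin{equation}\label{KLq}
|q_\delta(w)|^{1-1/m}\leq CR_\delta(w)\quad\text{for all $w\in K$ near $\bar w$.}
\end{equation}
\end{lemma}
\begin{proof}
Let $z=(x,y)\in\Delta$. By \eqref{normal}, there is a vector $g=\nabla\Phi(z)+(\kappa_1\eX,\kappa_2\eY)-(\zeta_1,\zeta_2)$ of norm $\sigma(z)$, with $\KX\ni\zeta_1\perp x$ and $\KY\ni\zeta_2\perp y$. Since $\inner{\nabla_x\Phi(z)}{x}=0$, we have $\kappa_1=\inner{g}{(x,0)}$. Hence $\|\nabla_x\Phi(z)-\zeta_1\|\leq C\sigma(z)$. By \eqref{grad}, the first block of $M_\delta w(z)$ is $\|Gx\|\nabla_x\Phi(z)+(\Phi(z)-\delta)G^\top u$. The second block is treated in the same way. Using $(\|Gx\|\zeta_1,\|Hy\|\zeta_2)$ in the definition of $R_\delta$ gives
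\[
R_\delta(w(z))\leq C\sigma(z)+C|\Phi(z)-\delta|.
\]
Together with \eqref{qPhi}, this proves the first claim. Under \eqref{KLq} it also yields $|\Phi(z)-\delta|^{1-1/m}\leq C\sigma(z)+C|\Phi(z)-\delta|$ near $\bz$. For $z$ close enough to $\bz$, the last term is at most half of the left-hand side.
\end{proof}

Part (a) of the next result uses the familiar substitution of squared variables (see \cite{OLPW} for its effect on KL exponents). Part (b) uses the facewise spectral estimate of \cite[Proposition 3.4]{CPQ}.

\begin{proposition}\label{prop:gen}
\textup{(a)} Every stationary point has order at most $4\cdot9^{N-1}$.

\textup{(b)} If $P$ and $Q$ are polyhedral, every stationary point has order at most $2$.
\end{proposition}
\begin{proof}
We verify \eqref{KLq}.

(a) On the algebra $\mathbb X\times\mathbb Y$, consider the quartic form $\psi(b)=q_\delta(b\circ b)$. We may assume that it is nonzero. Its gradient is $\nabla\psi(b)=4\,b\circ M_\delta(b\circ b)$. Let $w\in K$ be near $\bar w$, and let $b\in K$ be its square root, which depends continuously on $w$. Take $\zeta\in K$ with $\zeta\perp w$. Multiplication by $\zeta$ is a positive semidefinite operator \cite[Section III.2]{FK}, and $\inner{\zeta\circ b}{b}=\inner\zeta w=0$, so $\zeta\circ b=0$. Thus $\nabla\psi(b)=4\,b\circ(M_\delta w-\zeta)$, and therefore $\|\nabla\psi(b)\|\leq CR_\delta(w)$. Now apply (F1) at the square root of $\bar w$.

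(b) Here $K=\R^N_+$. Let $S$ be the support of $w\in K$, and let $M_S$ be the corresponding principal submatrix of $M_\delta$. Every admissible $\zeta$ vanishes on $S$, so $\|M_Sw_S\|\leq R_\delta(w)$. With $M_S^\dagger$ the pseudoinverse,
\[
|q_\delta(w)|=|\inner{M_Sw_S}{M_S^\dagger M_Sw_S}|\leq\|M_S^\dagger\|\,R_\delta(w)^2.
\]
There are finitely many supports.
\end{proof}

\subsection{Ellipsoidal cones}

Two Lorentz constraints bring two multipliers. For ellipsoidal cones, both are determined, up to the residual, by a single ratio. This leads to a matrix function of one variable, to which the next lemma applies.

\begin{lemma}\label{lem:matrix}
Let $T(\tau)$ be a real symmetric matrix, analytic near $\tau=0$. Let $m\geq2$ be an even integer, and suppose that $\det T$ vanishes at $0$ with multiplicity at most $m$. Then
\[
|\omega^\top T(\tau)\omega|^{1-1/m}\leq C\|T(\tau)\omega\|
\]
for all small $|\tau|$ and all unit vectors $\omega$ such that $\omega^\top T'(\tau)\omega=0$.
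\end{lemma}
\begin{proof}
By (F2), each eigenvalue has the form $s_i\tau^{m_i}g_i(\tau)^2$, with $s_i=\pm1$ and $g_i$ analytic and nonzero at $0$. Hence $T=S^\top DS$, where $S(\tau)$ is analytic and invertible, $D=\Diag(s_i\tau^{m_i})$, and $\sum_im_i\leq m$. Put $a=S(\tau)\omega$ and $\varepsilon=\|T(\tau)\omega\|$. Then $c\leq\|a\|\leq C$ and $\|Da\|\leq C\varepsilon$. Also, $0=\omega^\top T'\omega=a^\top D'a+2(Da)^\top S'\omega$. Thus
\begin{equation}\label{two}
|\tau^{m_i}a_i|\leq C\varepsilon\ \text{ for all }i,\qquad
\Big|\sum_{i:\,m_i\geq1}s_im_i\tau^{m_i-1}a_i^2\Big|\leq C_1\varepsilon.
\end{equation}
Let $E_j=\sum_{i:\,m_i=j}s_i\tau^ja_i^2$ and $E=\max_{1\leq j\leq m}|E_j|$. We have $\omega^\top T\omega=\sum_{j=0}^mE_j$ and $|E_0|\leq C\varepsilon^2$. As $\varepsilon$ is bounded, it suffices to prove that $E^{1-1/m}\leq C\varepsilon$.

\emph{Case 1: $E\leq2C_1|\tau|\varepsilon$.} Choose $i$ with $|a_i|\geq c$. If $m_i<m$, the first inequality in \eqref{two} gives $|\tau|^{m-1}\leq C\varepsilon$. If $m_i=m$, all the other exponents are zero, and the second inequality gives the same bound. Hence $E\leq C\varepsilon^{m/(m-1)}$.

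\emph{Case 2: $E>2C_1|\tau|\varepsilon$.} By \eqref{two}, $|\sum_jjE_j|<E/2$, although one term of this sum has modulus at least $E$. So there are two indices $1\leq l<l'$ with $|E_l|,|E_{l'}|\geq E/(2m^2)$. Both occur among the $m_i$, whence $2l+1\leq l+l'\leq m$. Since $m$ is even, $2l+2\leq m$. Now
\[
E\leq C|E_{l'}|\leq C|\tau|^{l+1},\qquad
E|\tau|^l\leq C\sum_{i:\,m_i=l}(\tau^la_i)^2\leq C\varepsilon^2.
\]
Eliminating $\tau$ gives $E^{1-1/(2l+2)}\leq C\varepsilon$. The claim follows because $E$ is bounded and $2l+2\leq m$.
\end{proof}

\begin{proposition}\label{prop:ell}
If $P$ and $Q$ are ellipsoidal cones in $\R^n$, every stationary point $\bz$ with $\Phi(\bz)<1$ has order at most $2n-2$.
\end{proposition}
\begin{proof}
Let $A$ and $B$ define the cones, and let $\delta=\Phi(\bz)$. The unit vectors $\bar u,\bar v$ associated with $\bz$ have positive last coordinates, so $|\delta|<1$. Thus $\bar v-\delta\bar u$ and $\bar u-\delta\bar v$ are nonzero, and so are both blocks of $M_\delta\bar w$.

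Take $w=(x,y)\in K$ near $\bar w$, with $x=(a,t)$ and $y=(b,s)$, and let $(\zeta_1,\zeta_2)$ attain $R_\delta(w)$. If $x$ or $y$ is interior to the Lorentz cone, the corresponding $\zeta_i$ is zero. Then $R_\delta(w)\geq c$ and \eqref{KLq} holds. So assume $\|a\|=t$ and $\|b\|=s$. In this case $\zeta_1=\nu_1(-a,t)$ and $\zeta_2=\nu_2(-b,s)$ for some $\nu_1,\nu_2\geq0$. Set $\lambda=s/t$, $\omega=(a,b)$ and
\[
T(\lambda)=\begin{pmatrix}(\lambda-\delta)I-\delta A^{-1}&A^{-1/2}B^{-1/2}\\ B^{-1/2}A^{-1/2}&(\lambda^{-1}-\delta)I-\delta B^{-1}\end{pmatrix}.
\]
As $w\to\bar w$, the number $\lambda$ tends to some $\bar\lambda>0$, and $\omega$ has a nonzero limit. Since $\lambda t^2+s^2/\lambda=2ts$,
\begin{equation}\label{Tid}
\omega^\top T(\lambda)\omega=q_\delta(w),\qquad \omega^\top T'(\lambda)\omega=t^2-s^2/\lambda^2=0.
\end{equation}
Let $\eta_1=\lambda-\delta-\nu_1$ and $\eta_2=\lambda^{-1}-\delta-\nu_2$. The components of $M_\delta w-\zeta$ along $t$ and $s$ are $\eta_1t$ and $\eta_2s$. Its remaining components form the vector $T(\lambda)\omega-(\eta_1a,\eta_2b)$. As $\|(\eta_1a,\eta_2b)\|=\|(\eta_1t,\eta_2s)\|$, we obtain
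\begin{equation}\label{Tres}
\|T(\lambda)\omega\|\leq2R_\delta(w).
\end{equation}

If $\delta\neq0$, then $\lambda^{n-1}\det T(\lambda)$ is a polynomial of degree $2n-2$, with leading coefficient $\det(-\delta(I+B^{-1}))\neq0$. Apply Lemma~\ref{lem:matrix} to $\omega/\|\omega\|$, with $\tau=\lambda-\bar\lambda$ and $m=2n-2$. By \eqref{Tid} and \eqref{Tres}, this gives \eqref{KLq}.

If $\delta=0$, then $T(\lambda)=ST(1)S$ with $S=\Diag(\lambda^{1/2}I,\lambda^{-1/2}I)$. Hence $|q_0(w)|\leq\|T(1)^\dagger\|\,\|T(1)S\omega\|^2\leq CR_0(w)^2$, and \eqref{KLq} holds even with $m=2$.
\end{proof}

\section{Convergence of the partial linearization algorithm}\label{sec:alg}

We write the method of \cite{OSS} in terms of $\nabla\Phi$. The initial step size $\beta$ is taken to be at most $1$, so that the iterates stay in $\Delta$.

\begin{algorithm}[H]
\caption{Sequential Regularized Partial Linearization \cite{OSS}}\label{alg}
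\begin{description}
\item[Step 0.] Fix $z^0\in\Delta$, $\alpha,\rho\in(0,1)$, $\beta\in(0,1]$ and $\mu_1,\mu_2\geq0$. Let $k=0$.
\item[Step 1.] With $z^k=(x^k,y^k)$, put $\delta_k=\Phi(z^k)$.
\item[Step 2.] Let $\tz^k$ minimize, over $z=(x,y)\in\Delta$,
\[
\|Gx^k\|\|Hy^k\|\,\inner{\nabla\Phi(z^k)}{z}+\frac{\mu_1}2\|x-x^k\|^2+\frac{\mu_2}2\|y-y^k\|^2.
\]
Put $d^k=\tz^k-z^k$ and $h_k=-\inner{\nabla\Phi(z^k)}{d^k}$.
\item[Step 3.] Stop if $h_k=0$. Otherwise take the largest $t\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with $\Phi(z^k+td^k)\leq\delta_k-\alpha th_k$. Put $z^{k+1}=z^k+td^k$, increase $k$, and return to Step 1.
\end{description}
\end{algorithm}

In this section $\mu_1,\mu_2>0$; Example~\ref{ex:zero} shows why this is needed. If the algorithm stops, we continue the sequence as a constant one. Given a current point $z\in\Delta$, let $\tz$ be the outcome of Step~2, let $z^+$ be the next iterate, and let $D(z)=\Phi(z)-\Phi(z^+)$. The map $z\mapsto\tz$ is continuous, and its fixed points are the stationary points.

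\begin{lemma}\label{lem:step}
There is $\Gamma>0$ such that, for all $z\in\Delta$,
\[
\|z^+-z\|^2\leq\|\tz-z\|^2\leq\Gamma D(z),\qquad \sigma(\tz)^2\leq\Gamma D(z),\qquad|\Phi(\tz)-\Phi(z)|\leq\Gamma D(z).
\]
\end{lemma}
\begin{proof}
Write $d=(d_1,d_2)=\tz-z$ and $h=-\inner{\nabla\Phi(z)}{d}$. Optimality in Step~2 means
\[
-\nabla\Phi(z)-\frac{(\mu_1d_1,\mu_2d_2)}{\|Gx\|\|Hy\|}\in\mathcal N_\Delta(\tz).
\]
On $\Delta$, the denominator lies between two positive constants and $\nabla\Phi$ is Lipschitz. Hence $\sigma(\tz)\leq C\|d\|$, and pairing the inclusion with $z-\tz$ gives $\|d\|^2\leq Ch$. If $h=0$, we are done. Otherwise, for $t\in[0,1]$,
\[
|\Phi(z+td)-\Phi(z)+th|\leq Ct^2\|d\|^2\leq C_2t^2h.
\]
So $|\Phi(\tz)-\Phi(z)|\leq(1+C_2)h$, and the accepted step is at least $\min\{\beta,\rho(1-\alpha)/C_2\}$. Therefore $D(z)\geq ch$, and all the inequalities follow.
\end{proof}

\subsection{Upper bounds}

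We can now strengthen \cite[Theorem 4]{OSS}. The proof is the KL argument of \cite{AB}. As in \cite{BLPPR}, the inequality is applied at the point $\tz^k$.

\begin{theorem}\label{th:main}
Let $P,Q$ be LISC cones and $\mu_1,\mu_2>0$. For every $z^0\in\Delta$, the sequence generated by Algorithm~\ref{alg} has finite length and converges to a stationary point $\bz$. Put $\bar\delta=\Phi(\bz)$.
\begin{itemize}
\item[\textup{(a)}] With $\gamma=9^{-N}$, we have
\begin{equation}\label{upper}
\|z^k-\bz\|=O(k^{-\gamma}),\qquad0\leq\delta_k-\bar\delta=O(k^{-1-2\gamma}).
\end{equation}
\item[\textup{(b)}] If $P$ and $Q$ are polyhedral, there is $\vartheta\in(0,1)$ such that $\|z^k-\bz\|=O(\vartheta^k)$ and $\delta_k-\bar\delta=O(\vartheta^{2k})$.
\item[\textup{(c)}] If $P$ and $Q$ are ellipsoidal cones in $\R^n$, $n\geq3$, then \eqref{upper} holds with $\gamma=1/(2n-4)$.
\end{itemize}
\end{theorem}
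\begin{proof}
We may assume that the algorithm does not stop. Then $\delta_k$ decreases strictly to some $\bar\delta<1$. Put $f_k=\delta_k-\bar\delta>0$ and $D_k=f_k-f_{k+1}$, which tends to $0$. Let $\bz$ be an accumulation point. By Lemma~\ref{lem:step}, $\tz^k-z^k\to0$ and $\sigma(\tz^k)\to0$. The graph of $\mathcal N_\Delta$ is closed, so $\bz$ is stationary. By Propositions~\ref{prop:gen} and~\ref{prop:ell}, it has order at most $m$, where $m$ is $4\cdot9^{N-1}$, $2$ and $2n-2$ in the three cases.

Let \eqref{KL} hold within distance $2\varepsilon$ of $\bz$. If $k$ is large and $\|z^k-\bz\|\leq\varepsilon$, then \eqref{KL} applies to $\tz^k$. Since $f_k\leq|\Phi(\tz^k)-\bar\delta|+\Gamma D_k$ and $1-1/m\geq1/2$,
\begin{equation}\label{key}
f_k^{1-1/m}\leq C\sigma(\tz^k)+(\Gamma D_k)^{1-1/m}\leq C\sqrt{D_k}.
\end{equation}
By concavity, $f_k^{1/m}-f_{k+1}^{1/m}\geq\frac1mf_k^{1/m-1}D_k\geq c\sqrt{D_k}$. Thus
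\[
\|z^{k+1}-z^k\|\leq C_3\big(f_k^{1/m}-f_{k+1}^{1/m}\big).
\]
Choose a large $k_0$ with $\|z^{k_0}-\bz\|+C_3f_{k_0}^{1/m}\leq\varepsilon$. By induction, $\|z^k-\bz\|\leq\varepsilon$ for all $k\geq k_0$. Summing, we see that the length is finite, that $z^k\to\bz$, and that $\|z^k-\bz\|\leq C_3f_k^{1/m}$ for $k\geq k_0$.

If $m=2$, then \eqref{key} gives $f_{k+1}\leq(1-c)f_k$, which proves (b). If $m>2$, put $\nu=1-2/m$. Convexity and \eqref{key} give $f_{k+1}^{-\nu}-f_k^{-\nu}\geq\nu f_k^{-\nu-1}D_k\geq c$. Hence $f_k=O(k^{-m/(m-2)})$, and \eqref{upper} holds with $\gamma=1/(m-2)$. This proves (a) and (c).
\end{proof}

\begin{remark}\label{rem:angles}
The map $z\mapsto(u,v)$ is Lipschitz on $\Delta$, and bi-Lipschitz when $G$ and $H$ are invertible. So the unit vectors converge to a critical pair at the rate of the iterates. If $|\bar\delta|<1$, the error in the angle $\arccos\delta_k$ is comparable to $\delta_k-\bar\delta$.
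\end{remark}

\subsection{Lower bounds near a flat minimizer}

A poor KL exponent does not in itself produce a slow trajectory, so we need a converse. Let $\bz$ be a strict local minimizer of \eqref{fp}, and write
\[
f(z)=\Phi(z)-\Phi(\bz),\qquad r(z)=\|z-\bz\|.
\]
The idea of following $f/r^m$ along a trajectory comes from \cite[Sections 4 and 6]{KMP}. The next lemma is a constrained version of \cite[Proposition 4.2]{KMP}.

\begin{lemma}\label{lem:kmp}
Let $\Lambda,m>0$ and $W=\{z\in\Delta:f(z)>0,\ r(z)\sigma(z)\leq\Lambda f(z)\}$. The finite limits of $f/r^m$ along sequences in $W$ that tend to $\bz$ form a bounded set.
\end{lemma}
\begin{proof}
Let $\Omega=\{(r(z),f(z)):z\in W\}$. By (F3), there is a semialgebraic map $\chi:\Omega\to W$ with $r(\chi(\tau,\lambda))=\tau$ and $f(\chi(\tau,\lambda))=\lambda$. By cell decomposition, the part of $\Omega$ above some interval $(0,\tau_0)$ is a finite union of graphs $\lambda=g(\tau)$ and bands $g(\tau)<\lambda<\hat g(\tau)$. We may assume that, on each band, $\chi$ is $C^1$ and every coordinate of $\partial_\lambda\chi$ has constant sign.

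Fix a band and a value of $\tau$. The curve $\chi(\tau,\cdot)$ has monotone coordinates and lies on a sphere of radius $\tau$, so its length is at most $2N\tau$. It lies in $\Delta$ and is defined on an open interval, so its derivative is orthogonal to $\mathcal N_\Delta(\chi)$. Hence
\[
1=\inner{\nabla\Phi(\chi)}{\partial_\lambda\chi}\leq\sigma(\chi)\|\partial_\lambda\chi\|\leq\frac{\Lambda\lambda}{\tau}\|\partial_\lambda\chi\|.
\]
Dividing by $\lambda$ and integrating, we find $g(\tau)>0$ and $\hat g(\tau)\leq e^{2N\Lambda}g(\tau)$.

Thus every $z\in W$ near $\bz$ satisfies $g(r(z))\leq f(z)\leq e^{2N\Lambda}g(r(z))$ for one of finitely many positive semialgebraic functions $g$. Each ratio $g(\tau)/\tau^m$ has a limit in $[0,\infty]$ as $\tau\downarrow0$. A finite limit of $f/r^m$ is at most $e^{2N\Lambda}$ times the largest finite one among these.
\end{proof}

\begin{proposition}\label{prop:slow}
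Let $\bz$ be a strict local minimizer of \eqref{fp}, and let $m_0>2$. Suppose that $f\leq Cr^{m_0}$ along some sequence in $\Delta\setminus\{\bz\}$ that tends to $\bz$. Then, for every choice of the parameters with $\mu_1,\mu_2>0$, there is a nonempty relatively open set of initial points in $\Delta$ for which $z^k\to\bz$ and, for all large $k$,
\begin{equation}\label{lower}
\|z^k-\bz\|\geq ck^{-\gamma},\qquad\delta_k-\Phi(\bz)\geq ck^{-1-2\gamma},
\end{equation}
where $\gamma=1/(m_0-2)$.
\end{proposition}
\begin{proof}
For small $\tau>0$, the function $\varphi(\tau)=\min\{f(z):z\in\Delta,\ r(z)=\tau\}$ is positive and semialgebraic. By (F3), $\varphi(\tau)/\tau^m\to c_0\in(0,\infty)$ for some $m$, and the hypothesis forces $m\geq m_0$. Fix $M$ larger than $c_0$ and larger than the bound in Lemma~\ref{lem:kmp} for $\Lambda=2\Gamma m$. We claim that, for some $\varepsilon>0$,
\begin{equation}\label{inv}
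0<r(z)\leq\varepsilon\ \text{ and }\ f(z)\leq Mr(z)^m\quad\Longrightarrow\quad f(z^+)\leq Mr(z^+)^m.
\end{equation}
Suppose that this fails along a sequence $z\to\bz$, and abbreviate $r=r(z)$ and $D=D(z)$. Then
\[
D\leq M\big(r^m-r(z^+)^m\big)\leq Mmr^{m-1}\|z^+-z\|\leq Mmr^{m-1}\sqrt{\Gamma D},
\]
so $\sqrt{\Gamma D}\leq\Gamma Mmr^{m-1}$. Since $m>2$, Lemma~\ref{lem:step} shows that $r(z^+)/r\to1$, $r(\tz)/r\to1$ and $f(\tz)-f(z)=o(r^m)$. From $Mr(z^+)^m<f(z^+)\leq f(z)\leq Mr^m$ we deduce that $f(\tz)/r(\tz)^m\to M$. Furthermore, eventually,
\[
r(\tz)\sigma(\tz)\leq(1+o(1))\,\Gamma Mmr^m\leq2\Gamma mf(\tz).
\]
Thus $\tz\in W$, which contradicts the choice of $M$. This proves \eqref{inv}.

As $z^+\to\bz$ when $z\to\bz$, we can decrease $\varepsilon$ so that $f\geq\frac12c_0r^m$ holds at both $z$ and $z^+$ whenever $r(z)\leq\varepsilon$. We also arrange that $\Gamma M\varepsilon^{m-2}\leq1/4$ and, by \eqref{KL} and strict minimality, that $\bz$ is the only stationary point with $r\leq\varepsilon$. Take $z^0$ in the relatively open set
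\[
\{z\in\Delta:\ 0<r(z)<\varepsilon,\ \ f(z)<Mr(z)^m,\ \ f(z)<\tfrac12c_0\varepsilon^m\},
\]
which is nonempty because $M>c_0$. Write $r_k=r(z^k)$ and $f_k=f(z^k)$.

We check by induction that $0<r_k<\varepsilon$ and $f_k\leq Mr_k^m$. The last inequality propagates by \eqref{inv}. Next, $\frac12c_0r_{k+1}^m\leq f_{k+1}\leq f_0$ gives $r_{k+1}<\varepsilon$. Finally, $\|z^{k+1}-z^k\|^2\leq\Gamma f_k\leq r_k^2/4$ gives $r_{k+1}\geq r_k/2>0$. By Theorem~\ref{th:main}, $z^k\to\bz$.

For large $k$, let $j<k$ be the last index with $r_j\geq2r_k$. Then $r_j\leq2r_{j+1}<4r_k$, and
\[
r_k^2\leq\|z^k-z^j\|^2\leq k\sum_{i=j}^{k-1}\|z^{i+1}-z^i\|^2\leq k\Gamma f_j\leq k\Gamma M(4r_k)^m.
\]
Hence $r_k\geq ck^{-1/(m-2)}$ and $f_k\geq\frac12c_0r_k^m\geq ck^{-1-2/(m-2)}$. As $m\geq m_0$, we obtain \eqref{lower}.
\end{proof}

\section{Worst-case instances}\label{sec:worst}

This section shows that the hypothesis $\mu_1,\mu_2>0$ in Theorem~\ref{th:main} cannot be dropped, and proves the lower bounds in the table. The slow instances have maximal angle $2\pi/3$. We certify this with the form
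\[
q(x,y):=q_{-1/2}(x,y)=2\inner{Gx}{Hy}+\tfrac12\big(\|Gx\|^2+\|Hy\|^2\big).
\]
Note that $\Phi$ is unchanged when $x$ and $y$ are multiplied by positive numbers. If $q\geq0$ on $K$, then \eqref{qPhi} and the arithmetic-geometric mean inequality give
\begin{equation}\label{cert}
0\leq2\|Gx\|\|Hy\|\big(\Phi(x,y)+\tfrac12\big)\leq q(x,y)\quad\text{for $(x,y)\in K$ with $x,y\neq0$.}
\end{equation}
In that case, the points of $\Delta$ where $\Phi=-1/2$ are exactly the blockwise rescalings of the zeros of $q$ in $K$ that have $x,y\neq0$.

\subsection{Two polyhedral cones}

Theorem 4 of \cite{OSS} allows zero prox-parameters. In that generality even the unit vectors need not converge.

\begin{example}\label{ex:zero}
Let $G:\R^2\to\R^4$ have columns $(1,0,0,1)^\top$ and $(0,1,0,1)^\top$, and let $Hy=(y,0)$ for $y\in\R^3$. Take $\mu_1=0$, $\mu_2=2$, $\beta=1$ and $\alpha=1/4$. Suppose that $x^k=(1,0)$ and $y^k=y=(s,0,1-s)$, with $0<s\leq1/10$. By \eqref{grad},
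\[
\delta_k=\frac{s}{\sqrt2\|y\|},\qquad\nabla_x\Phi=\Big(0,-\frac{\delta_k}2\Big),\qquad\sqrt2\|y\|\,\nabla_y\Phi=(1,0,0)-\frac{s\,y}{\|y\|^2}.
\]
Step~2 has a unique solution. Its first block is $\tilde x^k=(0,1)$. Its second block is the projection onto the simplex of the vector $(b_1,\,0,\,1-s+s\eta/2)$, where $b_1<-1/3$ and $\eta=(1-s)/\|y\|^2\in[1,10/9]$. This projection is $\tilde y^k=(0,s',1-s')$, with $s'=s(2-\eta)/4\in(0,s/4]$.

It follows that $\Phi(\tz^k)\leq\delta_k/4$ and $h_k=\delta_k(\frac12+\eta(1-s'))\leq2\delta_k$. So the unit step is accepted. The new point has the same form as the old one, with the indices $1$ and $2$ exchanged. Hence $Gx^k$ alternates forever between the two generators of $P$.
\end{example}

\subsection{Two ellipsoidal cones}

We perturb two equal circular cones in such a way that the maximal angle is attained only along the eigenvector of a Jordan block.

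\begin{theorem}\label{th:ell}
For every $n\geq3$, there are ellipsoidal cones in $\R^n$ and a global minimizer $\bz$ of \eqref{fp} with the following property. For every choice of the parameters with $\mu_1,\mu_2>0$, there is a nonempty relatively open set of initial points for which $z^k\to\bz$ and
\[
\|z^k-\bz\|=\Theta\big(k^{-1/(2n-4)}\big),\qquad\delta_k-\Phi(\bz)=\Theta\big(k^{-(n-1)/(n-2)}\big).
\]
\end{theorem}
\begin{proof}
Let $p=n-1$, and let $L=I+\epsilon J$, where $J(a_1,\dots,a_p)=(a_2,\dots,a_p,0)$. Consider the equation
\begin{equation}\label{riccati}
2L^\top FL-I-(I+FL)^\top(2F-I)^{-1}(I+FL)=0
\end{equation}
in the unknown $F\in\mathcal S^p$. Its left-hand side is symmetric. For $\epsilon=0$ it equals $\phi(F)$, where $\phi(t)=2t-1-(1+t)^2/(2t-1)$. We have $\phi(2)=0$ and $\phi'(2)=2$, so $F=2I$ is a solution, and the derivative with respect to $F$ there is twice the identity. By the implicit function theorem, \eqref{riccati} has a solution $F$ close to $2I$ for small $\epsilon>0$. Fix such an $\epsilon$ and put
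\[
H_0=(2F-I)^{1/2},\qquad G_0=-H_0^{-1}(I+FL).
\]
These matrices are invertible and satisfy
\[
H_0^\top H_0=2F-I,\qquad H_0^\top G_0=-I-FL,\qquad G_0^\top G_0=2L^\top FL-I.
\]
Let $G(a,t)=(G_0a,t)$ and $H(b,s)=(H_0b,s)$. They map the Lorentz cone onto the ellipsoidal cones with $A=(G_0G_0^\top)^{-1}$ and $B=H_0^{-2}$. Since $A^{1/2}G_0$ is orthogonal, this representation differs from that of Example~\ref{ex:fam}(b) by an orthogonal change of the variable $a$. The algorithm commutes with such a change.

For $x=(a,t)$ and $y=(b,s)$, the three identities give
\[
q(x,y)=2(ts-a^\top b)+\tfrac12(t^2-\|a\|^2)+\tfrac12(s^2-\|b\|^2)+(b-La)^\top F(b-La).
\]
All four terms are nonnegative on $K$. For $x,y\neq0$, they vanish exactly when $\|a\|=t$ and $b=(s/t)a=La$. The only eigenvectors of $L$ are the multiples of the first coordinate vector $e_1$. Hence the minimum in \eqref{fp} is $-1/2$, and it is attained only at the two points $x=y=(\pm e_1,1)$. Let $\bz$ be the one with the plus sign.

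Now let $a(\tau)=(1,\tau,\dots,\tau^{p-1})$, $x(\tau)=(a(\tau),\|a(\tau)\|)$ and $y(\tau)=(1+\epsilon\tau)x(\tau)$. Along this curve the first three terms of $q$ vanish, and $b-La=(0,\dots,0,\epsilon\tau^p)$. Thus $q=O(\tau^{2p})$. Let $z(\tau)\in\Delta$ be the rescaled curve. Since $p\geq2$, we have $\|z(\tau)-\bz\|\geq c|\tau|$. By \eqref{cert}, $\Phi(z(\tau))-\Phi(\bz)=O(\tau^{2n-2})$. Proposition~\ref{prop:slow} with $m_0=2n-2$ gives the lower bounds, and Theorem~\ref{th:main}(c) gives the upper bounds.
\end{proof}

\subsection{Two Loewnerian cones}

Chains of squarings $t_{\nu+1}=t_\nu^2$ are a standard source of flat minima, and Sturm \cite{Sturm} places a chain of length about $n$ in $\mathcal P_n$. We need one whose length is proportional to $n^2$. For this we use complementarity to force a matrix product, and read one squaring from each of many entries. The layout along arithmetic progressions is inspired by Strassen's degeneration of matrix multiplication \cite{Strassen}.

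\begin{lemma}\label{lem:chain}
Let $h\geq1$ be an integer, $\ell=h^2$ and $d=8h$. There are a quadratic form $p$ on $\mathcal S^d$, nonnegative on $\mathcal P_d$, and a smooth curve $Z(\tau)\in\mathcal P_d\setminus\{0\}$, defined for small $|\tau|$, such that:
\begin{itemize}
\item[\textup{(i)}] the zeros of $p$ in $\mathcal P_d$ near $Z(0)$ are multiples of $Z(0)$;
\item[\textup{(ii)}] one entry of $Z(\tau)$ equals $\tau$, and $p(Z(\tau))=O(\tau^{2^{\ell+1}})$.
\end{itemize}
\end{lemma}
\begin{proof}
Take variables $t_{i,j}$ with $1\leq i,j\leq h$, and list them as $t_1,\dots,t_\ell$ in order of nondecreasing $j$. Put $t_{\ell+1}=0$, and $t_{i,j}=0$ when $j=0$ or $j>h$. Let $U=U(t)$ be the $h\times3h$ matrix
\[
U_{i,l}=t_{i,|l-i|},\qquad1\leq i\leq h,\quad1-h\leq l\leq2h.
\]
Index the rows and columns of $V\in\mathcal S^{3h}$ like the columns of $U$. If $t_\nu$ is the variable $t_{i,j}$, write $V_{[\nu]}=V_{i-j,\,i+j}$. These are $\ell$ distinct entries above the diagonal. Define
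\[
\phi_\nu(t):=(U^\top U)_{[\nu]}=\sum_{i'=1}^ht_{i',|i-i'-j|}\;t_{i',|i-i'+j|}.
\]
The term with $i'=i$ is $t_\nu^2$. Every other term has a factor whose second index is $j+|i-i'|>j$. That factor is zero or comes later in the list. With $T_\nu=\max\{|t_\nu|,\dots,|t_{\ell+1}|\}$, we get
\begin{equation}\label{tri}
|\phi_\nu(t)-t_\nu^2|\leq h\,T_1T_{\nu+1},\qquad1\leq\nu\leq\ell.
\end{equation}

For $Z\in\mathcal S^d$, denote by $Z'$ and $Z''$ its two diagonal blocks of order $4h$. Let $\mathcal L$ be the linear space of the matrices $Z=\Diag(Z',Z'')$ with
\begin{equation}\label{blocks}
Z'=\begin{pmatrix}sI_h&U(t)\\U(t)^\top&V\end{pmatrix},\qquad Z''=\begin{pmatrix}W&-U(t)\\-U(t)^\top&sI_{3h}\end{pmatrix},
\end{equation}
where $s\in\R$, $t\in\R^\ell$, $W\in\mathcal S^h$, $V\in\mathcal S^{3h}$, and $V_{[\nu]}=t_{\nu+1}$ for $1\leq\nu\leq\ell$. The quadratic form
\[
p(Z):=\inner{Z'}{Z''}+\dist(Z,\mathcal L)^2
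\]
is nonnegative on $\mathcal P_d$. It vanishes at the matrix $\bar Z$ given by $s=1$, $t=0$, $V=0$ and $W=0$.

Let $Z\in\mathcal P_d$ be a zero of $p$ near $\bar Z$. Then $Z\in\mathcal L$, and after scaling $s=1$. The blocks are positive semidefinite and orthogonal, so $Z'Z''=0$. This gives $V=U^\top U$ and $W=UU^\top$, and hence $\phi_\nu(t)=t_{\nu+1}$ for all $\nu$. By \eqref{tri}, $T_{\nu+1}=0$ implies $t_\nu=0$. Starting from $T_{\ell+1}=0$, we find $t=0$, that is, $Z=\bar Z$.

To build the curve, drop the last equation. By the implicit function theorem, the system $t_1=\tau$, $t_{\nu+1}=\phi_\nu(t)$ for $\nu<\ell$, has a smooth solution $t(\tau)=O(\tau)$. By \eqref{tri}, $T_{\nu+1}\leq T_\nu^2+hT_1T_{\nu+1}$, so $T_{\nu+1}\leq2T_\nu^2$ for small $\tau$. Therefore $\phi_\ell(t(\tau))=t_\ell(\tau)^2=O(\tau^{2^\ell})$. Let $Z(\tau)=\Diag(Z',Z'')$ be given by \eqref{blocks} with $s=1$, $t=t(\tau)$, $V=U^\top U$ and $W=UU^\top$. Then $Z(0)=\bar Z$, $Z(\tau)\in\mathcal P_d$ and $\inner{Z'}{Z''}=0$. The only condition of $\mathcal L$ that $Z(\tau)$ can violate is $V_{[\ell]}=0$. Hence $p(Z(\tau))\leq2\phi_\ell(t(\tau))^2=O(\tau^{2^{\ell+1}})$.
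\end{proof}

It remains to realize $p$ as an angle problem with invertible maps $G$ and $H$.

\begin{theorem}\label{th:loew}
For every $n\geq16$, there are Loewnerian cones in $\mathcal S^n$ and a global minimizer $\bz$ of \eqref{fp} with the following property. For every choice of the parameters with $\mu_1,\mu_2>0$, there is a nonempty relatively open set of initial points for which $z^k\to\bz$ and \eqref{lower} holds with $\gamma=2^{-\lfloor n/16\rfloor^2}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:chain} with $h=\lfloor n/16\rfloor$, so that $2d\leq n$. After multiplying $p$ by a small positive number, write $p(Z)=\inner{Z}{\mathcal AZ}$ with $\mathcal A$ self-adjoint and $\|\mathcal A\|<1/3$. Let $S_1$ and $S_2$ be the positive definite square roots of $(3I+\mathcal A)/2$ and $(I+3\mathcal A)/2$. Define injective maps from $\mathcal S^d$ to $\mathcal S^d\times\mathcal S^d$ by
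\[
G_0X=(S_1X,S_2X),\qquad H_0Y=(-S_1Y,S_2Y).
\]
Since $S_2^2-S_1^2=\mathcal A-I$ and $S_1^2+S_2^2=2(I+\mathcal A)$,
\[
\hat q(X,Y):=2\inner{G_0X}{H_0Y}+\tfrac12\big(\|G_0X\|^2+\|H_0Y\|^2\big)=\|X-Y\|^2+p(X+Y).
\]
The vector $g=(0,S_2^{-1}I_d)$ satisfies $\inner{g}{G_0X}=\inner{g}{H_0X}=\Tr X$.

We now extend these maps to $\mathcal S^n$. Let $\mathbb V_0\subset\mathcal S^n$ be the space of block diagonal matrices with blocks of orders $d$ and $n-d$. For $X\in\mathcal S^n$, let $X_1,X_2$ be these two blocks, and let $X_3$ be the component of $X$ in $\mathbb V_0^\perp$. As $n-d\geq d$, we may embed $\mathcal S^d\times\mathcal S^d$ isometrically in $\mathbb V_0$. Choose isomorphisms $J_G$ and $J_H$ from $\mathcal S^{n-d}$ onto the orthogonal complements in $\mathbb V_0$ of the ranges of $G_0$ and $H_0$. For $\epsilon>0$, set
\begin{align*}
GX&=G_0X_1+(\Tr X_2)\,g+\epsilon(J_GX_2+X_3),\\
HY&=H_0Y_1+(\Tr Y_2)\,g+\epsilon(J_HY_2+Y_3).
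\end{align*}
If $GX=0$, then $X_3=0$ and $\epsilon X_2+(\Tr X_2)E=0$, where $J_GE$ is the projection of $g$ onto the range of $J_G$. Unless $\epsilon=-\Tr E$, this forces $X_2=0$ and then $X_1=0$. So $G$, and likewise $H$, is invertible for all small $\epsilon>0$.

Let $X,Y\in\mathcal P_n$. Put $a_i=\Tr X_i$, $b_i=\Tr Y_i$ and $\xi_i=a_i+b_i$ for $i=1,2$. At $\epsilon=0$, the difference $q(X,Y)-\hat q(X_1,Y_1)$ equals
\[
a_1a_2+b_1b_2+2a_1b_2+2a_2b_1+\tfrac12\|g\|^2(a_2^2+b_2^2+4a_2b_2)\ \geq\ \xi_1\xi_2+\tfrac12\|g\|^2\xi_2^2.
\]
Each term of $q$ that involves $\epsilon$ either contains $X_2$ or $Y_2$, or is quadratic in $(X_3,Y_3)$. Moreover, $\|X_3\|^2\leq2a_1a_2$ and $\|Y_3\|^2\leq2b_1b_2$. So for $\epsilon\leq1$ these terms are bounded in modulus by $C\epsilon\,\xi_2(\xi_1+\xi_2)$, with $C$ independent of $\epsilon$. Fixing a small $\epsilon>0$, we get
\[
q(X,Y)\geq\|X_1-Y_1\|^2+p(X_1+Y_1)+c\,\xi_2(\xi_1+\xi_2)\quad\text{on }\mathcal P_n\times\mathcal P_n,
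\]
with equality when $\xi_2=0$.

Thus $q\geq0$ on $K$, and its zeros there are the pairs $X=Y=\Diag(Z,0)$ with $Z\in\mathcal P_d$ and $p(Z)=0$. Let $z(\tau)\in\Delta$ have both blocks equal to $\Diag(Z(\tau),0)/\Tr Z(\tau)$, and put $\bz=z(0)$. By Lemma~\ref{lem:chain}(i), $\bz$ is an isolated global minimizer of \eqref{fp}. By Lemma~\ref{lem:chain}(ii) and \eqref{cert}, $\|z(\tau)-\bz\|\geq c|\tau|$ and $\Phi(z(\tau))-\Phi(\bz)=O(\tau^{2^{\ell+1}})$. Proposition~\ref{prop:slow} applies with $m_0=2^{\ell+1}$, and $1/(m_0-2)\leq2^{-\ell}$.
\end{proof}

By Remark~\ref{rem:angles}, the lower bounds of Theorems~\ref{th:ell} and~\ref{th:loew} also hold for the unit vectors and for the angles.

\section{Conclusions}\label{sec:conc}

With positive prox-parameters, the algorithm of \cite{OSS} converges to a single critical pair for all LISC cones and all initial points. Its speed depends on the family of cones: a) it is linear for polyhedral cones; b) its worst-case exponent is exactly $1/(2n-4)$ for ellipsoidal cones in $\R^n$; c) its worst-case exponent is $2^{-\Theta(n^2)}$ for Loewnerian cones in $\mathcal S^n$. No choice of positive prox-parameters or of line-search parameters avoids the last two rates.

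These results are asymptotic, with constants that depend on the instance, and the limit need not give the maximal angle. Two questions remain open. One is the constant in front of $n^2$ in the Loewnerian case. The other is the exact exponent for two arbitrary linear images of the Lorentz cone, since Proposition~\ref{prop:ell} uses the common axis that is part of the definition of ellipsoidal cones in \cite{OSS}.

\end{document}
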